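# Sampling and Stable Marriage Give Nearly Balanced Clusters of Constant-Factor Cost from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee and Ghosh proposed filling balanced clusters by a stable marriage between points and cluster representatives. Their experiments led them to suggest that balancing protects clustering from poor initialization. We prove a worst-case form of this claim for an iteration with two steps: draw one random member of each cluster as its representative, and refill the clusters by stable marriage. Take any $N=km$ points in a metric space, any initial partition into $k$ groups of size $m$, and any fixed $p\ge1$. After $O(\log N)$ rounds, a final populating step with slack $\varepsilon$ returns exactly $k$ clusters with sizes between $(1-\varepsilon)m$ and $(1+\varepsilon)m$. With probability at least $0.9$, their sum of $p$-th powers of distances is within a factor $\mathrm{poly}(1/\varepsilon)$ of that of the best exactly balanced clustering. The factor does not depend on $N$, $k$ or the dimension. The method takes $O(kN\log^2N)$ time and uses only preference lists. We also show that the guarantee fails without the slack, with centroids in place of random members, and with minimum-cost assignment in place of stable marriage.

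## 1 Introduction

Many applications require clusters of comparable size. The usual way to obtain them is iterative relocation: assign the points to representatives subject to size constraints, update the representatives, and repeat. Without size constraints, such schemes can get stuck in poor solutions even on well-separated mixtures [15, 21].

Banerjee and Ghosh [1] gave a scalable framework in which representatives are computed from a sample and the clusters are then filled by `poly-stable`, a capacitated version of the Gale–Shapley algorithm [13]. In their experiments the balanced solutions were sometimes better than the unconstrained ones, even by the unconstrained objective. They attributed this to balancing steering the search away from bad local minima caused by initialization. Their analysis covers sample sizes, stability and running time, but gives no bound on the clustering cost.

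Most other relocation schemes use a minimum-cost assignment [2, 18]. Luo and Mixon [17] show that, under a mixture model, all local minimizers of the expected objective are global, where the assignment is held fixed while the noise is averaged. They also prove one-step recovery of separated balls from suitable initial centers. Mérigot, Santambrogio and Sarrazin [20] bound the error after one step, for a density and well-spread initial centers. Mena [19] rules out certain bad stationary points of the entropic objective on separated mixtures. Stable assignments to centers were studied in [14] and combined experimentally with centroid updates in [11]. For fixed centers, a stable assignment can be polynomially more expensive than an optimal one [22, 10], so it appears to be the weaker choice.

Worst-case guarantees have come from other methods. For capacitated $k$-median, rounding linear programs gives constant factors with a $1+\varepsilon$ violation of the capacities [4, 8, 7]. For capacitated $k$-means, constant factors are known in time exponential in $k$ [6], and in low dimension with $(1+\varepsilon)k$ centers [5]. These results allow more general capacities than we do. Without size constraints, local search that evaluates the objective and swaps one center at a time gives a constant factor [16]. Rankings of distances alone cannot guarantee any bounded factor for unconstrained clustering with $k$ centers [3].

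In this paper we show that sampling and stable marriage, repeated $O(\log N)$ times, give a constant-factor guarantee on every metric data set and from every initial balanced partition. The output sizes are within a factor $1\pm\varepsilon$ of $N/k$, and the benchmark is the best clustering with sizes exactly $N/k$. To our knowledge, no such guarantee was known for a Lloyd-type balanced iteration, or for a method that sees only rankings. Stability is essential to the result: with minimum-cost assignments, the same iteration can remain a factor $\Omega(k^{2/3})$ from optimal for $e^{k^{1/3}}$ rounds.

Two ingredients are adapted from earlier work. The islands of section 4 are a variant of the sparsity decompositions used in fault-tolerant computation [12, 9]. Lemma 6 is a form of the Reingold–Tarjan recursion for greedy matching [22].

Section 2 describes the method and states the main theorem. Section 3 analyzes the sampling step, section 4 organizes a reference clustering at different scales, and section 5 analyzes the populating steps and proves the theorem. Section 6 shows what happens when a component is removed, and section 7 concludes.

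## 2 Overview

Let $\mathcal X$ be a collection of $N=km$ points in a metric space with distance $d$. Different points may have the same location. For $p\ge1$, the cost of a partition $\{S_j\}_{j=1}^k$ with centers $\{c_j\}_{j=1}^k$ is

$$\sum_{j=1}^k\sum_{x\in S_j}d(x,c_j)^p .$$

Let $\mathrm{OPT}_p$ be its infimum over partitions with all $|S_j|=m$ and centers anywhere in the space. The case $p=1$ is balanced $k$-median. The case $p=2$ includes balanced Euclidean and spherical $k$-means, since cosine distance on the unit sphere is half the squared Euclidean distance.

Given $k$ representatives and a *quota* $q$, place $q$ *seats* at each representative. For a matching between points and seats, let $g(v)$ be the distance from $v$ to its partner, with $g(v)=\infty$ if $v$ is unmatched. The matching is a *stable assignment* if

$$\min\{g(x),g(y)\}\le d(x,y)\qquad\text{for every point }x\text{ and seat }y. \tag{1}$$

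A stable assignment matches all of the smaller side. Deferred acceptance finds one from the preference lists of points and representatives, with ties broken arbitrarily. For $q\le m$ this is `poly-stable` started from empty clusters.

The method takes an integer slack $s$ with $1\le s\le m$, and we write $\varepsilon=s/m$. It starts from any partition $\mathcal A_0$ into $k$ groups of size $m$. Steps 1 and 2 are performed for $r=1,\dots,T$, and then Step 3 is performed once.

**Step 1** *Sampling:* Draw one point uniformly from each group of $\mathcal A_{r-1}$, independently. These points form the set $Y_r$ of representatives.

**Step 2** *Populating:* Let $\mathcal A_r$ be a stable assignment to $Y_r$ with quota $m$.

**Step 3** *Populating with slack:* Draw $Y_{T+1}$ from $\mathcal A_T$ as in Step 1. Compute a *lower* stable assignment with quota $m-s$ and an *upper* one with quota $m+s$. Start from the upper assignment. While some representative has fewer than $m-s$ points, transfer to it a point that it holds in the lower assignment but does not yet have.

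Each point is transferred at most once. Hence Step 3 ends with $k$ clusters of sizes in $[m-s,m+s]$. Let $\mathbb L_p$ be their cost with centers $Y_{T+1}$.

**Theorem 1** *For every $p\ge1$ there is a constant $C_p$ such that the following holds with $K=C_p\,\varepsilon^{-(12p+29)}$. For every metric data set of $N=km$ points, every initial partition into groups of size $m$, every $T\ge1$ and every $z>0$,*

$$\mathbf E[\mathbb L_p]\le K\Big(\mathrm{OPT}_p+(7/8)^T\,N\,\mathrm{diam}(\mathcal X)^p\Big),$$

$$\mathbf{Pr}[\mathbb L_p>z]\le K\Big(\frac{\mathrm{OPT}_p}{z}+(7/8)^T N\Big).$$

Since $\varepsilon\ge1/N$, a number of rounds $T=O_p(\log N)$ gives $\mathbb L_p\le20K\cdot\mathrm{OPT}_p$ with probability at least $0.9$, whatever the spread of the distances. The steps do not depend on $p$, so the bounds hold for all $p$ with the same output.

The Populate step of [1] uses the lower assignment and sends the remaining points to their nearest representatives. The proof bounds the combined cost of the lower and upper assignments, so the theorem also holds for that output, with balancing fraction $1-\varepsilon$. Recomputing the centers afterwards can only reduce the cost.

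## 3 Sampling

For $C\subseteq\mathcal X$, call $w(C)=|C|/m$ the *mass* of $C$. Whatever the current partition is, the number of newly drawn representatives in $C$ is a sum of independent Bernoulli variables with mean exactly $w(C)$. We need two facts about such sums. The first will show that a surplus or shortage of representatives shrinks in each round.

**Lemma 1** *If $S$ is a sum of independent Bernoulli variables and $z\ge0$ is an integer, then*

$$\mathbf E|S-z|\le\tfrac34z+|\mathbf ES-z|.$$

**Proof:** By thinning the summands or adding independent ones, we can couple $S$ with a sum $S'$ of the same kind such that $\mathbf ES'=z$ and $\mathbf E|S-S'|=|\mathbf ES-z|$. If $z=0$, then $S'=0$. If $z=1$, then $\mathbf E|S'-1|=2\,\mathbf{Pr}[S'=0]\le2/e<3/4$. If $z\ge2$, then $\mathbf E|S'-z|\le\sqrt z<3z/4$. ∎

The second fact is a tail bound that is both exponentially small in the mean and linear in the variance. Below, $C_0$ denotes an absolute constant that may change from line to line.

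**Lemma 2** *Let $S$ be a sum of independent Bernoulli variables with mean $M\ge1$ and variance $v$. For $0<\varepsilon\le1$,*

$$\mathbf E\big[(M+S)\,\mathbf 1\{|S-M|>\varepsilon M/4\}\big]\le C_0\,\varepsilon^{-2}\,v\,e^{-\varepsilon^2M/256}.$$

**Proof:** Put $W=S-M$, $z=\varepsilon M/4$ and $\eta=\varepsilon/16$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbf Ee^{\pm\eta W}\le e^{\eta^2v}$. As $v\le M$,

$$\mathbf E[\cosh\eta W-1]\le\eta^2v\,e^{\eta^2M}.$$

For $y>0$ the ratio $(\cosh y-1)/y$ is increasing, and $\cosh y-1\ge y^2e^{y/2}/C_0$. Hence

$$\mathbf E\big[|W|\,\mathbf 1\{|W|>z\}\big]\le\frac{z\,\eta^2v\,e^{\eta^2M}}{\cosh\eta z-1}\le\frac{C_0v}{z}\,e^{\eta^2M-\eta z/2}=\frac{C_0v}{z}\,e^{-\varepsilon^2M/256}.$$

When $|W|>z$ we have $M+S\le2M+|W|\le9|W|/\varepsilon$, and the claim follows. ∎

The simplest case shows how sampling and stability work together. It needs neither Step 3 nor the triangle inequality.

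**Proposition 1** *Suppose $\mathcal X$ consists of $k$ classes of size $m$, and every point is strictly closer to all points of its own class than to any other point. Then $\mathcal A_T$ is the partition into classes with probability at least $1-k(3/4)^T$.*

**Proof:** Suppose a class contains exactly one representative. If a member of the class were assigned elsewhere, that representative would hold an outside point, contradicting (1). So the class becomes a group, and by the same argument it remains one. By Lemma 1 with $z=1$, in each round a class receives exactly one representative with conditional probability at least $1/4$. A union bound completes the proof. ∎

In general the clusters overlap and have outlying points, so no group is ever settled. The next section finds unions of clusters that play the role of the classes.

## 4 Grouping the Reference Clusters

Fix any partition $S_1,\dots,S_k$ into sets of size $m$, with centers $c_1,\dots,c_k$ and cost $L^*$. It is used only in the analysis. A point $x\in S_j$ is *$u$-stray* if $d(x,c_j)>u$. Let $\lambda(u)$ be the mass of the $u$-stray points. For every $a>0$,

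$$\int_0^\infty p\,t^{p-1}\,m\,\lambda(t/a)\,dt=a^pL^*. \tag{2}$$

For $I\subseteq\{1,\dots,k\}$, write $S_I=\bigcup_{j\in I}S_j$. Distances and diameters of index sets refer to the corresponding centers.

### 4.1 Islands

Let $u>0$. A partition of $\{1,\dots,k\}$ is *$u$-separated* if any two distinct parts satisfy

$$d(I,J)>18u\,\min(|I|,|J|)^2. \tag{3}$$

Start from singletons, and merge any two parts that violate (3) until none do. Call the result $\mathcal I(u)$ and its parts *islands*. Only the smaller size appears in (3), so a small island may lie in the midst of a large one.

**Lemma 3**

*(a) $\mathcal I(u)$ is the finest $u$-separated partition. In particular, it does not depend on the order of the merges, and $\mathcal I(u')$ refines $\mathcal I(u)$ for $u'<u$.*

*(b) Every island $I$ has diameter at most $9u(|I|^2-|I|)$.*

*(c) If $M\ge1$ is an integer, $|I|>M$ and $j\in I$, then more than $M$ members of $I$ are within distance $18uM^3$ of $j$.*

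**Proof:** (a) Subsets of two different parts of a separated partition satisfy (3). By induction, every stage of the process therefore refines every separated partition. Also, a $u$-separated partition is $u'$-separated for $u'<u$.

(b) The bound holds for singletons. Merging parts of sizes $a$ and $b$ gives diameter at most

$$9u(a^2-a)+9u(b^2-b)+18uab=9u\big((a+b)^2-(a+b)\big).$$

(c) First perform, as long as possible, only those merges in which the smaller part has at most $M$ members. Each resulting part is connected by hops of length at most $18uM^2$. Lumping together all parts with more than $M$ members gives a separated partition, so by (a) the other parts are already islands. Hence the part containing $j$ has more than $M$ members. It is contained in $I$, and at least $M+1$ of its members are within $M$ hops of $j$. ∎

### 4.2 Blocks

We now combine islands of different scales into blocks of bounded diameter. Islands of a fine scale will appear only in large blocks, where Lemma 2 compensates for their use.

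**Lemma 4** *For every $t>0$, the set $\{1,\dots,k\}$ can be partitioned into blocks of diameter at most $180t$, and each block into pieces, as follows. Every piece has a level $n\ge0$. A piece of level $n$ is an island of $\mathcal I(t/16^n)$ with at most $2^n$ members, and its block has at least $2^{n-1}$ members.*

**Proof:** The level of $j$ is the least $n$ for which its island in $\mathcal I(t/16^n)$ has at most $2^n$ members, and this island is its piece. By Lemma 3(a), all members of that island have the same level and piece, so the pieces form a partition. By Lemma 3(b), a piece of level $n$ has diameter at most $9t/4^n$.

Let $P$ be a piece of level $n\ge1$, and fix $j\in P$. The island of $j$ in $\mathcal I(t/16^{n-1})$ has more than $2^{n-1}$ members, all of level at least $n$. By Lemma 3(c), more than $2^{n-1}$ of them lie within $36t/2^n$ of $j$. Let $H(P)$ be the union of their pieces. Then $P\subseteq H(P)$, $|H(P)|>2^{n-1}$, and $H(P)$ lies within $45t/2^n$ of $j$.

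Process the levels $n\ge1$ in decreasing order, each in two phases.

1. While some piece $P$ of level $n$ has $H(P)$ entirely unassigned, make $H(P)$ a new block.
2. For each remaining piece $P$ of level $n$, the set $H(P)$ meets a block as it stood at the end of phase 1. Add $P$ to such a block.

Finally, make each piece of level $0$ a block of its own.

A block created at level $n$ has more than $2^{n-1}$ members. It contains only pieces of level at most $n$, because higher levels were already assigned. Its initial radius is at most $45t/2^n$, and phase 2 at level $n'\le n$ increases the radius by at most $90t/2^{n'}$. The final radius is therefore at most $90t$. ∎

## 5 Populating the Clusters

### 5.1 Overview

The analysis has two parts. In the first, we show that Steps 1 and 2 soon stop assigning much mass across the boundaries of small islands. By Lemma 2, nearly every block then receives about the right number of representatives. In the second, we show that this makes the stable assignments of Step 3 cheap.

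### 5.2 Details of Part 1: Full Quota

In round $r$, join every point to its representative by a *link* of weight $1/m$. Both ends of a link are data points. For $C\subseteq\mathcal X$, let $\mathrm{in}_r(C)$ be the weight of links with the point in $C$ and the representative outside. Let $\mathrm{out}_r(C)$ be the weight of links with the representative in $C$ and the point outside. These are the expected numbers of representatives that enter and leave $C$ at the next draw. Write $\mathrm{cr}_r(C)$ for their sum. Counting seats gives

$$\mathrm{out}_r(C)-\mathrm{in}_r(C)=|Y_r\cap C|-w(C). \tag{4}$$

**Lemma 5** *For all $u>0$, $M\ge1$ and $r\ge1$,*

$$\sum_{I\in\mathcal I(u),\ |I|\le M}\mathbf E[\mathrm{cr}_r(S_I)]\le64M^{13}\Big(\lambda(u)+k(7/8)^{r-1}\Big).$$

**Proof:** Write $\lambda=\lambda(u)$. The *core* $C_I$ of an island is $S_I$ without its $u$-stray points. Let $\lambda_I=w(S_I\setminus C_I)$, so that $w(C_I)=|I|-\lambda_I$. Suppressing the round, put

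$$Z_I=|Y_r\cap C_I|-|I|,\qquad a_I=\min\{\mathrm{in}(C_I),\mathrm{out}(C_I)\}.$$

By (4), $\mathrm{out}(C_I)-\mathrm{in}(C_I)=Z_I+\lambda_I$. Therefore

$$\mathrm{cr}(C_I)\le|Z_I|+\lambda_I+2a_I. \tag{5}$$

*Effect of sampling.* The next value of $Z_I$ is $Z_I'=Z_I-F+G$, where $F$ and $G$ count the representatives that leave and enter the core. Given the current round, these are sums of independent Bernoulli variables with means $\mathrm{out}(C_I)$ and $\mathrm{in}(C_I)$.

If $Z_I\ge0$, then $\mathrm{in}(C_I)=a_I$. Applying Lemma 1 to $F$ gives $\mathbf E|Z_I'|\le\frac34Z_I+\lambda_I+2a_I$. If $Z_I<0$, then $\mathrm{out}(C_I)\le a_I+\lambda_I$. Applying Lemma 1 to $G$ gives $\mathbf E|Z_I'|\le\frac34|Z_I|+\lambda_I+2\,\mathrm{out}(C_I)$. In both cases, conditionally on the current round,

$$\mathbf E|Z_I'|\le\tfrac34|Z_I|+3\lambda_I+2a_I. \tag{6}$$

*Effect of stability.* By Lemma 3(b), $C_I$ has diameter at most $\sigma_I=9u|I|^2$. Suppose a link counted by $\mathrm{in}(C_I)$ and a link counted by $\mathrm{out}(C_I)$ were both longer than $\sigma_I$. The point of the first and the seat of the second both lie in $C_I$, so they would violate (1). Hence $a_I$ is at most the weight of the links of length at most $\sigma_I$ with exactly one end in $C_I$.

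If the other end of such a link lies in a core $C_J$, then (3) gives

$$18u\min(|I|,|J|)^2-2u<9u|I|^2 .$$

Thus $16\min(|I|,|J|)^2<9|I|^2$, which forces $|J|<\frac34|I|$. Define the *rank* of $I$ to be $\lfloor\log_{4/3}|I|\rfloor$. The other end is then either stray or in a core of smaller rank. In particular, the link is counted for only one island of the rank of $I$.

Links with a stray point have total weight $\lambda$. Links with a stray representative have expected total weight $\lambda$, because each point is drawn with probability $1/m$.

*The recursion.* Let $z_\ell(r)$, $a_\ell(r)$ and $b_\ell(r)$ be the expected sums of $|Z_I|$, $a_I$ and $\mathrm{cr}(C_I)$ over the islands of rank $\ell$. The preceding argument, (6) and (5) give

$$
\begin{aligned}
a_\ell(r)&\le2\lambda+\sum_{\ell'<\ell}b_{\ell'}(r),\\
z_\ell(r+1)&\le\tfrac34z_\ell(r)+3\lambda+2a_\ell(r),\\
b_\ell(r)&\le z_\ell(r)+\lambda+2a_\ell(r).
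\end{aligned}
$$

Also $z_\ell(1)\le2k$. Put $\gamma_r=\lambda+k(7/8)^{r-1}$ and $A_\ell=2\cdot32^\ell$. We claim that

$$2\lambda+\sum_{\ell'<\ell}b_{\ell'}(r)\le A_\ell\gamma_r\qquad\text{for all }r\ge1. \tag{7}$$

This holds for $\ell=0$. If it holds for $\ell$, then $a_\ell(r)\le A_\ell\gamma_r$. Since $\gamma_{r+1}\ge\frac78\gamma_r$, induction on $r$ gives $z_\ell(r)\le(24+16A_\ell)\gamma_r$. So $b_\ell(r)\le(25+18A_\ell)\gamma_r$. As $25+19A_\ell\le32A_\ell$, this proves (7) for $\ell+1$.

Finally, a link crossing $S_I$ either crosses $C_I$ or has an end in $S_I\setminus C_I$. The sum in the lemma is therefore at most the left side of (7) with $\ell=\lfloor\log_{4/3}M\rfloor+1$. Since $\log_{4/3}32<13$, the lemma follows. ∎

### 5.3 Details of Part 2: Slack

We treat the two assignments of Step 3 together. Let $U$ be the smaller side and $V$ the larger. Thus $U$ consists of the seats in the lower assignment and of the points in the upper one. Every member of $U$ is matched.

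**Lemma 6** *Let $x_0,y_1,x_1,\dots,x_{n-1},y_n$ be a sequence with $x_i\in U$ and $y_i\in V$, repetitions allowed. Suppose $y_i$ is matched to $x_i$ for $1\le i<n$, and $y_n$ is unmatched. Then, with $e_i=d(x_{i-1},y_i)$,*

$$\sqrt{g(x_0)}\le\sum_{i=1}^n\sqrt{e_i}.$$

**Proof:** Put $g_i=g(x_i)$ for $i<n$, and $g_n=\infty$. For $a<b$ let

$$L(a,b)=\sum_{a<i\le b}e_i+\sum_{a<i<b}g_i .$$

By the triangle inequality and (1), $L(a,b)\ge d(x_a,y_b)\ge\min(g_a,g_b)$.

Call $(a,b)$ *admissible* if $g_i\le\min(g_a,g_b)$ for all $a<i<b$. We show by induction that admissible pairs satisfy $\sqrt{L(a,b)}\le\sum_{a<i\le b}\sqrt{e_i}$. This is clear if $b=a+1$. Otherwise choose $i$ strictly between $a$ and $b$ with $g_i$ largest. Both $(a,i)$ and $(i,b)$ are admissible, and $g_i\le\min\{L(a,i),L(i,b)\}$. Hence

$$L(a,b)=L(a,i)+L(i,b)+g_i\le\Big(\sqrt{L(a,i)}+\sqrt{L(i,b)}\Big)^2,$$

which completes the induction.

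Now let $b\ge1$ be the first index with $g_b\ge g_0$. Then $(0,b)$ is admissible and $g_0\le L(0,b)$. ∎

Put $\theta=1-\varepsilon/3$. A *$t$-plan* is a nonnegative matrix on $U\times V$ that is supported on pairs at distance at most $t$, with row sums at most $1$ and column sums at most $\theta$. Its *deficiency* is $|U|$ minus the sum of its entries. Let $D(t)$ be the least deficiency of a $t$-plan. The next lemma does not require the plans for different $t$ to be related.

**Lemma 7** *For every $t>0$,*

$$\big|\{x\in U:g(x)>t\}\big|\le\sum_{i\ge1}\theta^{i-1}D\Big(\frac t{4i^4}\Big).$$

**Proof:** Start a random walk from each member of $U$. At step $i$, the walk moves to $V$ according to its row of an optimal $t/(4i^4)$-plan, and *fails* with the probability missing from that row. If it reaches an unmatched member of $V$, it *succeeds*. Otherwise it continues from that member's partner.

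Column sums are at most $\theta$. By induction, the expected number of walks at any member of $U$ before step $i$ is therefore at most $\theta^{i-1}$. So almost surely every walk ends, and the expected number of failures is at most the right side of the lemma.

If the walk from $x$ succeeds, Lemma 6 gives $\sqrt{g(x)}\le\sqrt t\sum_i1/(2i^2)<\sqrt t$. Thus every walk from a member with $g(x)>t$ fails. ∎

It remains to construct good plans from the blocks.

**Lemma 8** *For both assignments of Step 3 and every $t>0$,*

$$\mathbf E[D(200t)]\le C_0\,m\,\varepsilon^{-2}\sum_{n\ge0}2^{13n}e^{-\varepsilon^22^n/512}\Big(\lambda(t/16^n)+k(7/8)^T\Big).$$

**Proof:** Take the blocks of Lemma 4. For a block $B$, let $R_B=|Y_{T+1}\cap S_B|$. Call $B$ *good* if $\big|R_B-|B|\big|\le\varepsilon|B|/4$, and *bad* otherwise. Let $U_B$ and $V_B$ be the members of $U$ and $V$ that belong to $S_B$, where a seat belongs to a set if its representative does.

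For a good block, $|U_B|/|V_B|$ is at most $(1-\varepsilon)(1+\varepsilon/4)$ in the lower assignment and at most $1/\big((1+\varepsilon)(1-\varepsilon/4)\big)$ in the upper one. Both bounds are at most $\theta$.

Put the value $1/|V_B|$ on $U_B\times V_B$ for each good block. Then set to zero the rows and columns of all $t$-stray points and of all seats of $t$-stray representatives. The remaining pairs are at distance at most $182t$, so this is a $200t$-plan. Each zeroed row or column loses total weight at most $1$, and their expected number is at most $3m\lambda(t)$. Hence

$$\mathbf E[D(200t)]\le3m\lambda(t)+m\sum_B\mathbf E\big[(|B|+R_B)\,\mathbf 1\{B\text{ bad}\}\big]. \tag{8}$$

Condition on round $T$, and let $\pi_y$ be the fraction of the group of $y\in Y_T$ that lies in $S_B$. Then $R_B$ is a sum of independent Bernoulli variables with mean $|B|$ and variance

$$\sum_y\pi_y(1-\pi_y)\le\sum_{y\in S_B}(1-\pi_y)+\sum_{y\notin S_B}\pi_y=\mathrm{cr}_T(S_B)\le\sum_{\text{pieces }P\subseteq B}\mathrm{cr}_T(S_P).$$

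A piece of level $n$ lies in a block with $|B|\ge2^{n-1}$. By Lemma 2, the sum over blocks in (8) is therefore at most

$$C_0\,\varepsilon^{-2}\sum_{n\ge0}e^{-\varepsilon^22^n/512}\sum_{P\text{ of level }n}\mathbf E[\mathrm{cr}_T(S_P)].$$

Apply Lemma 5 to the inner sum with $u=t/16^n$ and $M=2^n$. The term $3m\lambda(t)$ is absorbed into the term $n=0$. ∎

### 5.4 Proof of Theorem 1

Fix $\Delta>0$. For either assignment of Step 3,

$$\sum_{x\in U}\min\{g(x),\Delta\}^p=\int_0^\Delta p\,t^{p-1}\big|\{x\in U:g(x)>t\}\big|\,dt .$$

Insert Lemmas 7 and 8, and use (2) with $a=800\,i^4\,16^n$. Up to a factor depending only on $p$, the expectation is at most

$$\vareps^{-2}\Big(\sum_{i\ge1}\theta^{i-1}i^{4p}\Big)\Big(\sum_{n\ge0}2^{(13+4p)n}e^{-\varepsilon^22^n/512}\Big)\Big(L^*+(7/8)^TN\Delta^p\Big).$$

The two sums are $O_p(\varepsilon^{-4p-1})$ and $O_p(\varepsilon^{-8p-26})$.

Every point ends at its representative in the lower or the upper assignment. Let $\mathbb L_{p,\Delta}$ be the output cost with all distances truncated at $\Delta$. Adding the two bounds and taking the infimum over reference clusterings gives

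$$\mathbf E[\mathbb L_{p,\Delta}]\le K\Big(\mathrm{OPT}_p+(7/8)^TN\Delta^p\Big).$$

The first claim follows with $\Delta=\mathrm{diam}(\mathcal X)$. For the second, take $\Delta^p=z$. If $\mathbb L_p>z$, then $\mathbb L_{p,\Delta}\ge z$, whether or not any distance is truncated. Markov's inequality completes the proof. ∎

## 6 Complexity and Lesion Results

Each round takes $kN$ distance evaluations, $O(kN\log N)$ time to sort the preference lists, and at most $kN$ proposals. For fixed $p$ and $T=O(\log N)$, the total is $O(kN\log^2N)$, counting a distance evaluation as one operation. This is one logarithmic factor more than the bound in [1].

Banerjee and Ghosh tested their framework by removing its components one at a time. We do the same in the worst case.

### 6.1 Removing the Slack

Without slack, stable assignment can be expensive for every choice of centers, even on the line.

**Proposition 2** *Let $p\ge1$, $0<\beta<1$, $h\ge1$ and $k=2^{h+1}$. For all sufficiently large $m$, there are $km$ points on the line with $\mathrm{OPT}_p\le2^h$ such that every stable assignment with quota $m$ to any $k$ centers costs at least $\big((2+\beta)^h-1\big)^p$.*

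The ratio is thus at least of order $k^{p\log_2(2+\beta)-1}$.

**Proof:** We use the pattern of [22]. A pattern of order $0$ consists of two sites at distance $1$. A pattern of order $i+1$ consists of two patterns of order $i$ separated by a gap $\beta L_i$, where $L_i=(2+\beta)^i$ is the length of each. In a pattern of order $h$, place $m+1$ and $m-1$ points at the sites alternately. Moving one point within each pattern of order $0$ shows that $\mathrm{OPT}_p\le2^h$.

Let $\eta=\min(\beta,1-\beta)/3$. If some site has no center within distance $\eta$, the cost is at least $(m-1)\eta^p$, which suffices for large $m$. Otherwise each site has exactly one such center, and by stability that center takes as many of the site's points as possible. This leaves single points and single seats alternating along the line.

We claim that, for each $i$, the leftovers of each pattern of order $i$ other than its two ends are matched among themselves. This is vacuous for $i=0$. Suppose it holds for $i$, and consider the two ends facing each other across a gap $\beta L_i$. They are at distance at most $\beta L_i+\eta$. Every other remaining partner of either is at distance at least $L_i-\eta$, which is larger. So they are matched to each other, proving the claim for $i+1$.

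For $i=h$, the two outermost leftovers are therefore matched to each other, at distance at least $L_h-\eta$. ∎

### 6.2 Removing Stability or Sampling

Take a circle of circumference $k\ge3$ with the arc-length metric, and let $0<\delta<1/4$. The data are the $2k$ points $i\pm\delta$ for integers $i$ modulo $k$. Thus $m=2$ and $\mathrm{OPT}_2\le2k\delta^2$. Let $\mathcal A_0$ consist of the pairs $\{i+\delta,\,i+1-\delta\}$. By Proposition 1, Steps 1 and 2 find the pairs $\{i-\delta,\,i+\delta\}$ in $O(\log k)$ rounds with high probability.

**Proposition 3** *Consider this data set and initial partition.*

*(a) If Step 1 uses the midpoint of each group instead of a random member, the partition never changes, and its cost for $p=2$ is at least $k/8$.*

*(b) If Step 2 uses the balanced assignment of least total squared distance, then $\mathcal A_T=\mathcal A_0$ with probability at least $1-2Te^{-2\delta^2k}$. Given this event, every way of assigning the points to $Y_{T+1}$ has expected cost at least $k/8$ for $p=2$.*

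**Proof:** (a) Every point is strictly closest to the midpoint of its own pair. The cost is $2k(1/2-\delta)^2\ge k/8$.

(b) Representatives drawn from $\mathcal A_0$ have the form $y_i=i+\frac12+\zeta_i$, where the $\zeta_i=\pm(\frac12-\delta)$ have independent uniform signs. By Hoeffding's inequality, their average satisfies $|\bar\zeta|<\delta$ with probability at least $1-2e^{-2\delta^2k}$. We show that $\mathcal A_0$ is then the unique optimal assignment.

Extend the configuration periodically to the real line. Put $\xi_i=i+1+\bar\zeta$, and define prices $\phi_i$, up to an additive constant, by

$$\phi_{i+1}-\phi_i=(\xi_i-y_{i+1})^2-(\xi_i-y_i)^2=(1+\zeta_{i+1}-\zeta_i)(\zeta_i+\zeta_{i+1}-2\bar\zeta).$$

These differences sum to zero over a period, so the prices are well defined on the circle. The $y_i$ are increasing, so $i$ is the unique minimizer of $(x-y_j)^2-\phi_j$ over $j$ whenever $\xi_{i-1}<x<\xi_i$. This interval contains both $i+\delta$ and $i+1-\delta$. All balanced assignments pay the same total price, so $\mathcal A_0$ is uniquely optimal. A union bound over the rounds gives the first claim.

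In a draw from $\mathcal A_0$, the pair $\{i-\delta,i+\delta\}$ receives no representative with probability $1/4$. Both of its points are then at distance at least $1/2$ from every representative. This gives the second claim. ∎

For large $k$ and $\delta=k^{-1/3}$, the variant with optimal assignments thus remains a factor $\Omega(k^{2/3})$ from optimal for $e^{k^{1/3}}$ rounds. An optimal assignment weighs a shift of the entire circle, and the random draws nearly cancel in that comparison. A stable assignment immediately settles each natural pair that has exactly one representative.

## 7 Conclusion

In this paper we proved that sampling representatives and populating by stable marriage overcome any initialization in logarithmically many rounds. With a final slack of $\varepsilon$, the cost is within a factor $\mathrm{poly}(1/\varepsilon)$ of the exactly balanced optimum, in every metric space and for every fixed power of the distance. Sampling corrects the number of representatives in each island, and stability keeps errors in larger islands from disturbing smaller ones. The slack absorbs the fluctuations that remain.

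The result has two limitations. First, our constants and the exponent of $1/\varepsilon$ are large and have not been optimized. Second, the benchmark has clusters of size exactly $N/k$, so the theorem does not compare the output with the best clustering that is allowed the same slack. It remains open to find the true dependence on $\varepsilon$, and a comparably simple relocation scheme for that stronger benchmark.
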